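\documentclass{article}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[margin=1.15in]{geometry}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\sign}{sign}
\newenvironment{proof}{\par\noindent{\bf Proof:\ }}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Unconstrained Dual\\ for Output Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-task learning the relations between tasks can be encoded in a positive semidefinite matrix, the output kernel, and estimated together with the predictors. Jawanpuria, Lapin, Hein and Schiele proved that for a class of elementwise regularizers the semidefinite program inside the dual problem has a closed form solution. We give a short, self-contained proof of their theorem, for the $p$-norms as well as for the general class. The formula for the squared norm of the predictor, applied to dual variables rescaled task by task, already shows that the candidate solution is positive semidefinite. The same formula yields the dual function by completing a square. The candidate is optimal because a convex function lies above its tangents. No theorem on positivity preserving functions, no H\"older inequality and no biconjugation is needed.
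\end{abstract}

\section{Introduction}

Kernel methods for multi-task learning often use the product of a kernel on the inputs and a kernel on the tasks \cite{EMP}. The second factor, the output kernel, is a positive semidefinite (p.s.d.) matrix $\Theta$. It is learned from data in \cite{ZY} under a trace constraint, in \cite{DOGP} with a Frobenius penalty, and in \cite{CMPR} with general convex penalties. These methods pay for the semidefinite constraint with repeated eigendecompositions.

Jawanpuria, Lapin, Hein and Schiele \cite{JLHS} showed how to avoid this cost. Their main result solves the maximization over $\Theta$ in the dual function explicitly, first for elementwise $p$-norms with $p=\frac{2k}{2k-1}$ and then for regularizers generated by a power series (Theorems 4 and 6 of the arXiv version, whose numbering we use). They reach the dual through a representer theorem and a change of variables involving the pseudo-inverse of $\Theta$. They find the unconstrained maximizer from a stationarity condition, or in the general case by biconjugation and inversion of subdifferentials. Its feasibility is deduced from classification theorems of Horn \cite{Horn} and Hiai \cite{Hiai}. The shortest later argument we know is that of Jawanpuria, Satyadev and Mishra \cite{JSM}, who treat the analogous problem over the $p$-norm ball in robust optimal transport. It combines the equality case of H\"older's inequality with the Schur product theorem \cite{Schur}. A further maximization over the radius turns it into the $p$-norm theorem of \cite{JLHS}, but it does not give the general one.

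In this paper we keep the plan of \cite{JLHS}, which is to maximize entry by entry and to check feasibility. Our observation is that the check needs no tool of its own. Any derivation of the dual has to compute the squared norm of the predictor, and feasibility follows from the fact that this squared norm is nonnegative. The ingredients are classical. The one-line verification that a product kernel is a kernel is the usual proof of Schur's theorem, the passage from powers to power series is due to P\'olya and Szeg\H{o} \cite{PS}, and the tangent inequality is a form of the Fenchel--Young inequality. The simplification consists in needing nothing else. It is substantial in comparison with \cite{JLHS}. For the $p$-norm case alone, where \cite{JSM} is already short, it is modest.

The paper provides (a) one identity that gives both the dual function and the feasibility of the maximizer; (b) proofs of both forms of the main theorem, each needing one further display; (c) two supplements, not used in (a) or (b), which show by direct arguments that the class of regularizers cannot be enlarged and that there is no duality gap.

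Section~\ref{sec:form} sets up the problem and proves the identity. The main theorem and its converse are in Section~\ref{sec:dual}, and Section~\ref{sec:gap} treats the duality gap.

\section{The Learning Problem and a Basic Identity}\label{sec:form}

Let $T$ be the number of tasks, $S^T_+$ the cone of symmetric p.s.d.\ $T\times T$ matrices, and $\kappa$ a p.s.d.\ kernel on the input space $\X$. For $\Theta\in S^T_+$ put
\[ M\big((x,s),(x',t)\big)=\kappa(x,x')\,\Theta_{st}. \]
This is a p.s.d.\ kernel on $\X\times\{1,\dots,T\}$. Indeed, writing $\Theta=BB^\top$, we have for any finitely many points $(x_i,t_i)$ and reals $\gamma_i$
\begin{equation}\label{eq:kernel}
\sum_{i,j}\gamma_i\gamma_j\,\kappa(x_i,x_j)\Theta_{t_it_j}
=\sum_l\sum_{i,j}(\gamma_iB_{t_il})(\gamma_jB_{t_jl})\,\kappa(x_i,x_j)\ \ge\ 0 .
\end{equation}
Let $H_M$ be its reproducing kernel Hilbert space, with norm $\norm{\cdot}$. Both depend on $\Theta$.

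We are given training data $(x_i,y_i,t_i)_{i=1}^n$, convex losses $L_i=L(y_i,\cdot):\R\to\R$, constants $C,\lambda>0$, and a regularizer $V$ with values in $\R\cup\{\infty\}$ that is finite somewhere on $S^T_+$. The problem studied in \cite{JLHS} is
\begin{equation}\label{eq:primal}
\min_{\Theta\in S^T_+,\;F\in H_M} P(\Theta,F),\qquad
P(\Theta,F)=C\sum_{i=1}^nL_i\big(F(x_i,t_i)\big)+\frac12\norm{F}^2+\lambda V(\Theta).
\end{equation}
Write $M_i=M((x_i,t_i),\cdot)$, so that $\inner{F,M_i}=F(x_i,t_i)$. To $\alpha\in\R^n$ we attach a predictor and a symmetric $T\times T$ matrix,
\[
F_\alpha=\sum_{i=1}^n\alpha_iM_i,\qquad
\rho_{rs}=\frac1{2\lambda}\inner{\alpha^r,K_{rs}\alpha^s}
:=\frac1{2\lambda}\sum_{i:\,t_i=r}\ \sum_{j:\,t_j=s}\alpha_i\alpha_j\,\kappa(x_i,x_j).
\]
Every $\rho\in S^T_+$ arises in this way: take $\X=\{1,\dots,T\}$, $\kappa=2\lambda\rho$, $n=T$, $x_i=t_i=i$ and $\alpha_i=1$. Elementwise products and powers are written $\Theta\circ\rho$ and $\rho^{\circ m}$, with $\rho^{\circ0}$ the matrix of all ones, and $\inner{\rho,\Theta}=\sum_{r,s}\rho_{rs}\Theta_{rs}$.

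\begin{lemma}\label{le:key}
For all $\Theta\in S^T_+$ and $c\in\R^T$,
\begin{equation}\label{eq:key}
\Big\|\sum_{i=1}^n c_{t_i}\alpha_iM_i\Big\|^2=2\lambda\sum_{r,s=1}^Tc_rc_s\,\Theta_{rs}\rho_{rs}.
\end{equation}
In particular, $\norm{F_\alpha}^2=2\lambda\inner{\rho,\Theta}$, and $\rho^{\circ m}\in S^T_+$ for every integer $m\ge0$.
\end{lemma}
\begin{proof}
Expand the square using $\inner{M_i,M_j}=\kappa(x_i,x_j)\Theta_{t_it_j}$ and group the terms by task. The choice $c=(1,\dots,1)$ gives $\norm{F_\alpha}^2$. Since the left side is nonnegative for every $c$, the matrix $\Theta\circ\rho$ is again an output kernel. Start from the matrix of all ones and repeat $m$ times.
\end{proof}

\section{Unconstrained Dual Problem from a Square and a Tangent Line}\label{sec:dual}

The dual function $q(\alpha)$ of \eqref{eq:primal} is the infimum over $z\in\R^n$, $\Theta\in S^T_+$ and $F\in H_M$ of the Lagrangian
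\[
\mathcal L=C\sum_iL_i(z_i)+\frac12\norm F^2+\lambda V(\Theta)+\sum_i\alpha_i\big(z_i-F(x_i,t_i)\big).
\]
We write $f^*(\theta)=\sup_u(u\theta-f(u))$ for the conjugate of $f$, and abbreviate
\[ \ell_i(a)=CL_i^*(-a/C)=\sup_{u}\big(-au-CL_i(u)\big). \]
The next lemma recovers \cite[Lemma 3]{JLHS} and shows where the semidefinite program comes from. No matrix is inverted, so singular $\Theta$ needs no special care.

\begin{lemma}\label{le:dual}
The dual function of \eqref{eq:primal} is
\begin{equation}\label{eq:q}
q(\alpha)=-\sum_{i=1}^n\ell_i(\alpha_i)-\lambda\sup_{\Theta\in S^T_+}\big(\inner{\rho,\Theta}-V(\Theta)\big).
\end{equation}
For fixed $\Theta$, the Lagrangian is minimized by $F_\alpha(x,s)=\sum_j\alpha_j\Theta_{st_j}\kappa(x_j,x)$.
\end{lemma}
\begin{proof}
We have $\sum_i\alpha_iF(x_i,t_i)=\inner{F,F_\alpha}$. Completing the square with Lemma~\ref{le:key} gives
\begin{equation}\label{eq:square}
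\mathcal L=\sum_i\big(CL_i(z_i)+\alpha_iz_i\big)+\frac12\norm{F-F_\alpha}^2-\lambda\big(\inner{\rho,\Theta}-V(\Theta)\big).
\end{equation}
Now take the infimum over $z$, then $F$, then $\Theta$.
\end{proof}

We come to the main theorem, which evaluates the supremum in \eqref{eq:q}.

\begin{theorem}[{\cite[Theorem 4]{JLHS}}]\label{th:pnorm}
Let $k\ge1$ be an integer, $p=\frac{2k}{2k-1}$, and
$A_{rs}=\frac{2k-1}{k}\rho_{rs}=\frac{2k-1}{2k\lambda}\inner{\alpha^r,K_{rs}\alpha^s}$. Then
\[
\max_{\Theta\in S^T_+}\ \inner{\rho,\Theta}-\frac12\sum_{r,s=1}^T|\Theta_{rs}|^p
=\frac1{4k-2}\sum_{r,s=1}^TA_{rs}^{2k},
\]
and the unique maximizer is the p.s.d.\ matrix $\Theta^*=A^{\circ(2k-1)}$.
\end{theorem}
\begin{proof}
Write an entry as $\Theta_{rs}=u^{2k-1}$ with $u\in\R$. The strictly convex function $z^{2k}$ lies above its tangent at $u$, so
\begin{equation}\label{eq:tangent}
(4k-2)\Big(\rho_{rs}\Theta_{rs}-\frac12|\Theta_{rs}|^p\Big)=u^{2k}+2k\,u^{2k-1}(A_{rs}-u)\ \le\ A_{rs}^{2k},
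\end{equation}
with equality exactly when $u=A_{rs}$. Sum over $r,s$. Equality holds exactly for $\Theta=A^{\circ(2k-1)}$, which is p.s.d.\ by Lemma~\ref{le:key}.
\end{proof}

For $V(\Theta)=\frac12\sum_{r,s}|\Theta_{rs}|^p$ the dual of \eqref{eq:primal} is therefore the unconstrained problem of \cite{JLHS},
\[
\max_{\alpha\in\R^n}\ -C\sum_{i=1}^nL_i^*\Big(-\frac{\alpha_i}C\Big)
-\frac{\lambda}{4k-2}\Big(\frac{2k-1}{2k\lambda}\Big)^{2k}\sum_{r,s=1}^T\inner{\alpha^r,K_{rs}\alpha^s}^{2k}.
\]

The only positivity argument behind Theorem~\ref{th:pnorm} is \eqref{eq:kernel}, which is needed anyway to state problem \eqref{eq:primal}. Something of this strength must occur in every proof, because the case $k=2$ implies Schur's theorem that $G\circ H\in S^T_+$ for $G,H\in S^T_+$. To see this, index a matrix by triples $(r,a,b)$ with $a,b\in\{\pm1\}$ and set
$\rho_{(r,a,b),(s,a',b')}=1+aa'G_{rs}+bb'H_{rs}$.
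This matrix is p.s.d., and the quadratic form of $\rho^{\circ3}$ at the vector $(ab\,c_r)$ equals $96\,c^\top(G\circ H)c$.

\paragraph{Characterizing the regularizers for which the constraint is redundant}
The general form of the theorem is no harder. We allow $\phi$ to have a constant term and $V$ to take the value $\infty$, since both occur for $\phi(z)=e^z$.

\begin{theorem}[{\cite[Theorem 6]{JLHS}}]\label{th:general}
Let $\phi(z)=\phi(0)+\sum_{m\ge0}\frac{a_m}{m+1}z^{m+1}$ for all $z\in\R$, with all $a_m\ge0$, and suppose that $\phi$ is convex. Then $V(\Theta)=\sum_{r,s}\phi^*(\Theta_{rs})$ is convex, and for every $\rho\in\R^{T\times T}$
\[
V^*(\rho)=\max_{\Theta\in\R^{T\times T}}\inner{\rho,\Theta}-V(\Theta)=\sum_{r,s=1}^T\phi(\rho_{rs}).
\]
The unique maximizer is $\Theta^*=\sum_{m\ge0}a_m\rho^{\circ m}$. It belongs to $S^T_+$ whenever $\rho$ does.
\end{theorem}
\begin{proof}
As a supremum of affine functions $\phi^*$ is convex, and hence so is $V$. By the definition of $\phi^*$,
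\begin{equation}\label{eq:young}
z\theta-\phi^*(\theta)=\inf_u\big(\phi(u)-\theta(u-z)\big)\ \le\ \phi(z).
\end{equation}
Equality says that the line of slope $\theta$ through $(z,\phi(z))$ lies below the graph of $\phi$, that is, $\theta=\phi'(z)$. Put $z=\rho_{rs}$, $\theta=\Theta_{rs}$ and sum to obtain the value and the maximizer. If $\rho\in S^T_+$, then $c^\top\Theta^*c=\sum_ma_m\,c^\top\rho^{\circ m}c\ge0$ for all $c$ by Lemma~\ref{le:key}.
\end{proof}

This completes the proof of the main result of \cite{JLHS}. The classification theorems cited there serve a second purpose: they show that no other choice of $\phi$ works for every $T$. This is Schoenberg's theorem \cite{Schoenberg}, and we include a proof so that nothing is lost by dropping the citations. Like Damase and Pascoe \cite[Section 4]{DP}, we test positivity on the discrete cube. Where they use estimates for Krawtchouk polynomials, we average over biased coins, as in Bernstein's proof of the Weierstrass approximation theorem.

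\begin{theorem}\label{th:converse}
Let $\phi:\R\to\R$ be convex and continuously differentiable, and let $V(\Theta)=\sum_{r,s}\phi^*(\Theta_{rs})$. Suppose that for all $T$ and all $\rho\in S^T_+$ the maximizer of $\inner{\rho,\Theta}-V(\Theta)$ over $\R^{T\times T}$ is p.s.d. Then $\phi$ has the form in Theorem~\ref{th:general}.
\end{theorem}
\begin{proof}
Put $f=\phi'$. By \eqref{eq:young} the maximizer is $(f(\rho_{rs}))_{r,s}$. Fix $R>0$. On the cube $\{\pm1\}^d$ expand
\[ g(\xi):=f\Big(R\,\frac{\xi_1+\dots+\xi_d}{d}\Big)=\sum_{S\subseteq\{1,\dots,d\}}g_S\,\chi_S(\xi) \]
in the orthogonal basis $\chi_S(\xi)=\prod_{l\in S}\xi_l$. The hypothesis, applied to the Gram matrix $(R\inner{\xi,\eta}/d)_{\xi,\eta}$, shows that the matrix with entries $g(\xi\circ\eta)=\sum_Sg_S\chi_S(\xi)\chi_S(\eta)$ is p.s.d. Its quadratic form at $\chi_S$ is $4^dg_S$, so $g_S\ge0$.

Now let the $\xi_l$ be independent random signs with mean $t\in[-1,1]$. Then
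\[ \mathbb E\,g(\xi)=\sum_Sg_S\,t^{|S|}=:\sum_{m\ge0}b_{d,m}t^m . \]
The coefficients $b_{d,m}$ are nonnegative, and $t=1$ shows that they sum to $f(R)$. By the law of large numbers and the continuity of $f$, the left side tends to $f(Rt)$ as $d\to\infty$. Pass to a diagonal subsequence along which each $b_{d,m}$ has a limit $b_m\ge0$. For $|t|<1$ the terms are dominated by $f(R)|t|^m$, so $f(Rt)=\sum_mb_mt^m$. Thus the Taylor series of $f$ at $0$ has nonnegative coefficients and represents $f$ on $(-R,R)$, for every $R$.
\end{proof}

\begin{table}[t]\centering
\caption{The three examples of \cite{JLHS}. In each case $V(\Theta)=\sum_{r,s}\phi^*(\Theta_{rs})$.}\label{tab:ex}
\smallskip
\begin{tabular}{lll}\toprule
$\phi(z)$ & $\phi^*(\theta)$ & $\Theta^*_{rs}=\phi'(\rho_{rs})$\\\midrule
$\frac1{4k-2}\big(\frac{2k-1}kz\big)^{2k}$ & $\frac12|\theta|^{2k/(2k-1)}$ & $\big(\frac{2k-1}k\rho_{rs}\big)^{2k-1}$\\[1mm]
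$e^z$ & $\theta\log\theta-\theta$ if $\theta\ge0$, otherwise $\infty$ & $e^{\rho_{rs}}$\\[1mm]
$\cosh z-1$ & $\theta\arcsinh\theta-\sqrt{1+\theta^2}+1$ & $\sinh\rho_{rs}$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Examples} Table~\ref{tab:ex} lists three instances of Theorem~\ref{th:general}.
\begin{itemize}
\item The first row is Theorem~\ref{th:pnorm}, and its conjugate can be read off from \eqref{eq:tangent}. For arbitrary $p>1$ the corresponding $\phi'$ is a positive multiple of $\sign(z)|z|^{1/(p-1)}$. This is analytic at $0$ only if $\frac1{p-1}$ is an odd integer. By Theorem~\ref{th:converse}, the exponents $\frac{2k}{2k-1}$ are the only $p>1$ that work for all $T$.
\item The second row, with $0\log0=0$, is up to an additive constant the generalized Kullback--Leibler divergence from the matrix of all ones.
\item In the third row the maximizer is $\sinh\rho_{rs}$. The arXiv version of \cite{JLHS} lists $\arcsinh\rho_{rs}$ here, a slip that does not affect its theorems.
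\end{itemize}

\section{Duality Gap}\label{sec:gap}

The algorithm of \cite{JLHS} stops when the duality gap is small. Identity \eqref{eq:square} also shows that the gap closes, without a jointly convex reformulation of \eqref{eq:primal}. The ascent step in the proof is taken from the analysis of dual coordinate ascent by Shalev-Shwartz and Zhang \cite{SZ}.

\begin{theorem}\label{th:gap}
Let $V$ be as in Theorem~\ref{th:general}. Then $q$ attains its maximum. For every maximizer $\alpha$, the matrix $\Theta^*=(\phi'(\rho_{rs}))_{r,s}$ and the predictor $F_\alpha$ formed with $\Theta^*$ solve \eqref{eq:primal}, and $P(\Theta^*,F_\alpha)=q(\alpha)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:dual} and Theorem~\ref{th:general}, $q(\alpha)=-\sum_i\ell_i(\alpha_i)-h(\alpha)$ with the smooth function $h(\alpha)=\lambda\sum_{r,s}\phi(\rho_{rs})$. Each $\ell_i$ is convex and lower semicontinuous. For every $z\in\R$, a supporting line of $CL_i$ at $z$, with slope $-w$, gives
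\begin{equation}\label{eq:support}
\ell_i(w)=-wz-CL_i(z).
\end{equation}
In particular $q$ is finite somewhere. Moreover, $\ell_i(a)\ge|a|-C\max\{L_i(1),L_i(-1)\}$, and $h\ge\lambda T^2\phi(0)$ because the entries of each $\rho^{\circ m}$ have a nonnegative sum. So $q$ is upper semicontinuous and tends to $-\infty$ at infinity, and it has a maximizer $\alpha$.

Put $z_i=F_\alpha(x_i,t_i)$. By \eqref{eq:square} the gap is
\[ \delta:=P(\Theta^*,F_\alpha)-q(\alpha)=\sum_i\big(CL_i(z_i)+\alpha_iz_i+\ell_i(\alpha_i)\big). \]
The chain rule gives $\partial h/\partial\alpha_i=\sum_j\alpha_j\kappa(x_i,x_j)\Theta^*_{t_it_j}=z_i$. Choose $w_i$ for $z_i$ as in \eqref{eq:support}. By convexity of the $\ell_i$, as $\tau\downarrow0$,
\[
q\big(\alpha+\tau(w-\alpha)\big)-q(\alpha)
\ge\tau\sum_i\big(\ell_i(\alpha_i)-\ell_i(w_i)-z_i(w_i-\alpha_i)\big)+o(\tau)=\tau\delta+o(\tau).
\]
Hence $\delta\le0$. On the other hand, $q(\alpha)\le P(\Theta,F)$ for every feasible pair, by the definition of $q$. Therefore $\delta=0$ and $(\Theta^*,F_\alpha)$ is optimal.
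\end{proof}

\section{Conclusion}

The closed form of the optimal output kernel found in \cite{JLHS} follows from two elementary facts. A squared norm is nonnegative, which by \eqref{eq:key} makes the candidate feasible. A convex function lies above its tangents, which by \eqref{eq:tangent} or \eqref{eq:young} makes it optimal. The classification of positivity preserving functions matters only for the converse, where a short argument on the discrete cube suffices.

{\small
\begin{thebibliography}{99}
\bibitem{EMP} T. Evgeniou, C. A. Micchelli and M. Pontil. Learning multiple tasks with kernel methods. \emph{JMLR}, 6:615--637, 2005.
\bibitem{ZY} Y. Zhang and D.-Y. Yeung. A convex formulation for learning task relationships in multi-task learning. In \emph{UAI}, 2010.
\bibitem{DOGP} F. Dinuzzo, C. S. Ong, P. Gehler and G. Pillonetto. Learning output kernels with block coordinate descent. In \emph{ICML}, 2011.
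\bibitem{CMPR} C. Ciliberto, Y. Mroueh, T. Poggio and L. Rosasco. Convex learning of multiple tasks and their structure. In \emph{ICML}, 2015.
\bibitem{JLHS} P. Jawanpuria, M. Lapin, M. Hein and B. Schiele. Efficient output kernel learning for multiple tasks. In \emph{NIPS}, pages 1189--1197, 2015. arXiv:1511.05706.
\bibitem{Horn} R. A. Horn. The theory of infinitely divisible matrices and kernels. \emph{Trans. Amer. Math. Soc.}, 136:269--286, 1969.
\bibitem{Hiai} F. Hiai. Monotonicity for entrywise functions of matrices. \emph{Linear Algebra Appl.}, 431:1125--1146, 2009.
\bibitem{JSM} P. Jawanpuria, N. T. V. Satyadev and B. Mishra. Efficient robust optimal transport with application to multi-label classification. arXiv:2010.11852, 2020.
\bibitem{Schur} I. Schur. Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen. \emph{J. Reine Angew. Math.}, 140:1--28, 1911.
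\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Aufgaben und Lehrs\"atze aus der Analysis II}. Springer, 1925.
\bibitem{Schoenberg} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 9:96--108, 1942.
\bibitem{DP} S. S. Damase and J. E. Pascoe. Complete discrete Schoenberg--Delsarte theory for homogeneous spaces. arXiv:2602.09010, 2026.
\bibitem{SZ} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{JMLR}, 14:567--599, 2013.
\end{thebibliography}
}
\end{document}
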